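# Convex Softmax Surrogates for Calibrated and Consistent Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns to defer should choose well between its classifier and its experts, and should report how likely each is to be right. Cao, Mozannar, Feng, Wei and An (2023) achieved both with an asymmetric softmax loss: the largest score gives a consistent decision, and every score vector represents valid class probabilities and expert accuracies. Their loss is not convex, and the convex alternatives we know of give up one of these two properties. We first show that, with three or more classes, neither standard way of designing such a loss can provide all three properties. We then construct a closed-form loss that does, for any number of classes and experts. It keeps the ordinary softmax as its class estimator, has absolute Lipschitz and smoothness constants, and satisfies regret bounds for both decisions and probabilities. For one expert, we give a second convex smooth loss that retains the guarantees of Cao et al.'s consistency and regret theorems and also has a linear regret bound.

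## 1 Introduction

In learning to defer (L2D), a model either predicts a label or passes the input to an expert. It usually assigns a score to each label and each expert, takes the action with the largest score, and is trained with a surrogate loss. Three properties of the surrogate are desirable:

- **Convexity**, so that training a linear or kernel model is a convex problem.
- **Consistency** of the largest-score rule.
- An **exact probability estimator**, so that every score vector is optimal for some valid class probabilities and expert accuracies, which can be read off from it.

The cross-entropy surrogate [2] can estimate an expert's accuracy to be above one. The one-versus-all surrogate [3] repairs this, but its class estimates need not sum to one. The main theorem of Cao et al. [1, Theorem 2] obtains consistency and an exact estimator together, using a non-convex loss. The recent decoupled surrogate of Montreuil et al. [7] is convex and has an exact estimator, but abandons the largest-score rule.

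| Surrogate | Convex | Largest-score rule | Exact estimator |
|---|---|---|---|
| Cross-entropy [2, 4] | yes | yes | no |
| Logistic one-versus-all [3, 4] | yes | yes | no |
| Asymmetric softmax [1] | no | yes | yes |
| Decoupled [7] | yes | no | yes |
| **This paper** | **yes** | **yes** | **yes** |

A nonlinear change of scores can restore the largest-score rule, but need not preserve convexity. Can a single surrogate have all three properties? We show that it can. Our contributions are as follows.

- In Section 3, we prove that for three or more classes such a surrogate cannot be a sum of a class loss and an expert loss, whatever the link function. It cannot be a Fenchel–Young loss either.
- In Section 4.1, we construct a convex, smooth, consistent surrogate with an exact, order-preserving estimator for any number of classes and experts. This strengthens [1, Theorem 2].
- In Section 4.2, we bound its decision and probability errors by its surrogate regret. The probability bound has the optimal order in the number of experts.
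- In Section 4.3, we obtain all three properties together with a linear regret bound in the single-expert setting. This also strengthens [1, Theorem 3].

## 2 Preliminaries

This section fixes notation and describes the closest earlier results.

### 2.1 Problem Setting

There are $K\ge2$ classes and $J\ge1$ experts. Put $n=K+J$. An example consists of an input $x$, a label $y\in[K]$ and expert predictions $m_1,\dots,m_J$. Write $t_j=[\![m_j=y]\!]$.

A distribution $P$ of $(y,t)$ determines class probabilities $\eta_k=P(y=k)$ and expert accuracies $\alpha_j=P(t_j=1)$. We write
$$\theta(P)=(\eta,\alpha)\in\Theta:=\Delta^K\times[0,1]^J,$$
and denote the relative interior of $\Theta$ by $\Theta^\circ$. Let $P_x$ be the conditional distribution at $x$, and let $\theta(x)=\theta(P_x)$.

Action $k\le K$ predicts class $k$, and action $K+j$ defers to expert $j$. Action $i$ errs with conditional probability $1-\theta_i(x)$, so a Bayes optimal rule maximizes $\theta_i(x)$.

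A measurable scorer $g:\mathcal X\to\mathbb R^n$ takes an action in $\operatorname{argmax}_i g_i(x)$, with any measurable tie-breaking. Its error is $R^\perp_{01}(g)$. The error of the classifier given by its first $K$ scores is $R_{01}(g)$. A star denotes the infimum over all scorers. Unmarked norms are Euclidean.

### 2.2 Surrogate Losses for L2D

A surrogate is a function $L(u,y,t)\in[0,\infty)$ that is continuous in the score $u\in\mathbb R^n$. Define
$$C_L(u,P)=\mathbb E_P L(u,y,t),\qquad \mathrm{Reg}_L(u,P)=C_L(u,P)-\inf_v C_L(v,P).$$
The risk $R_L(g)=\mathbb E\,L(g(x),y,t)$ satisfies
$$\mathcal E_L(g):=R_L(g)-R_L^*=\mathbb E_x\,\mathrm{Reg}_L(g(x),P_x),\tag{1}$$
because nearly optimal scores can be selected measurably from a countable dense set.

Convexity and smoothness always refer to $u$. A function $f$ is *$\beta$-smooth* if it is differentiable and
$$f(u+h)\le f(u)+\langle\nabla f(u),h\rangle+\tfrac\beta2\|h\|_\infty^2.$$

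Mozannar and Sontag [2] gave the first consistent surrogate. Charusaie et al. [5] and Mao et al. [6] derived consistent surrogates from general multiclass losses. Wei et al. [9] exploited the dependence between model and expert, and Liu et al. [10] addressed underfitting with many experts. Convex smooth losses with linear regret bounds were constructed for every discrete prediction problem by Cao, Bao, Feng and An [8], using Fenchel–Young losses and a tailored decision rule. See also Mohri and Zhong [11].

### 2.3 Probability Estimation for L2D

A *probability estimator* for $L$ is a map that returns $\theta(P)$ at every minimizer of $C_L(\cdot,P)$. Boundedness alone is a weak requirement, since an estimator can be clipped on scores that are never minimizers. Cao et al. [1] exclude this by showing that every score is a minimizer for some distribution. We name their guarantee as follows.

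**Definition 1** (Exact estimator and faithful loss). A map $\psi$ from $\mathbb R^n$ onto $\Theta^\circ$ is an *exact estimator* for $L$ if, for all $u$ and $P$,
$$u\text{ minimizes }C_L(\cdot,P)\iff\psi(u)=\theta(P).$$
The loss is *faithful* if it has an exact estimator with $\operatorname{argmax}u\subseteq\operatorname{argmax}\psi(u)$ for all $u$.

We write $\psi=(\hat\eta,\hat\alpha)$. If $L$ is faithful, then by (1) every minimizer $g^*$ of $R_L$ is Bayes optimal and satisfies $\psi(g^*(x))=\theta(x)$ almost surely. Moreover, every probability estimator for $L$ equals $\psi$, and so is bounded. These are the three conclusions of [1, Theorem 2].

The faithful loss of [1], for $J=1$ and $u=(w,s)$, is
$$-\log\hat\eta_y-t\log\hat\alpha-(1-t)\log(1-\hat\alpha),\tag{2}$$
where
$$\hat\eta=\operatorname{softmax}(w),\qquad \hat\alpha=\frac{e^s}{e^s+\sum_ke^{w_k}-\max_ke^{w_k}}.$$
That paper also gives a multi-expert extension.

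As with ordinary cross-entropy, a faithful loss has no finite minimizer when $\theta(P)$ lies on the boundary of $\Theta$. Our regret bounds cover those distributions too.

## 3 Problem with Separable and Canonical Losses for Convex L2D

There are two natural ways to try to make (2) convex. The first is to change its link function, or to replace its log losses by other proper losses. The result is *separable*:
$$L(u,y,t)=A(\hat\eta(u),y)+B(\hat\alpha(u),t),\qquad A,B\ge0.$$

The second is to use a canonical link [12] or a Fenchel–Young loss [13, 8], possibly after an affine change of scores. The result is *canonical*:
$$L(u,y,t)=F(u)-\langle c(y,t),u\rangle+d(y,t).$$

Neither approach can succeed.

**Theorem 1** (Impossibility for separable and canonical losses). Let $K\ge3$ and $J\ge1$, and let $L$ be convex and faithful. Then:

1. $L(u,y,\mathbf 0)\le L(0,y,\mathbf 0)$ whenever $u_y=\max_i u_i$.
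2. $L$ is not separable.
3. $L$ is not canonical.

The proof is in Appendix A. Part 1 describes the obstruction. If the correct class has the top score, the penalty for a wrong expert stays bounded, even as that expert's estimated accuracy tends to one. In a separable loss, however, this penalty must be unbounded to keep the estimate strictly below one.

The assumption $K\ge3$ is necessary. For $K=2$, let $\sigma$ be the sigmoid and use log losses with $\psi_i(u)=\sigma(2u_i-u_1-u_2)$. The resulting loss is convex, faithful, separable and canonical.

## 4 Convex Softmax-Based Surrogate with Exact Probability Estimator

Theorem 1 suggests letting the expert's loss depend on how good the class prediction is. We measure this by the Brier score [14]. Because that score is proper, the dependence does not bias the class estimate.

### 4.1 Convex Surrogate Formulation with Brier Coupling

Write $u=(w,s)\in\mathbb R^K\times\mathbb R^J$, and set
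$$Z=\log\sum_{k=1}^Ke^{w_k},\qquad p=\operatorname{softmax}(w),\qquad \delta(p)=\frac{1-\|p\|^2}{16},\qquad \kappa=1-\delta(p).$$

**Definition 2** (Order-preserving softmax parameterization). For every $i\in[n]$, let
$$\psi^{\rm B}_i(u)=h_\kappa(e^{u_i-Z}),\qquad h_\kappa(q)=\begin{cases}q,&q\le\kappa,\\ 1-\kappa(1-\kappa)/q,&q\ge\kappa.\end{cases}$$

The ratio $e^{u_i-Z}$ is the unbounded estimator of [2]. We bend it only above a threshold that no class probability reaches.

**Proposition 1** (Properties of $\psi^{\rm B}$).

1. The first $K$ coordinates of $\psi^{\rm B}(u)$ equal $\operatorname{softmax}(w)$.
2. $\psi^{\rm B}_i(u)\ge\psi^{\rm B}_k(u)$ if and only if $u_i\ge u_k$.
3. $\psi^{\rm B}$ maps onto $\Theta^\circ$, and determines $u$ up to a common shift of its coordinates.

The proof is in Appendix B. To build a loss for this estimator, we use two continuously differentiable functions:
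$$\Phi(z)=\begin{cases}e^z,&z\le0,\\1+z,&z\ge0,\end{cases}\qquad T(z)=\begin{cases}2-e^z,&z\le0,\\e^{-z},&z\ge0.\end{cases}$$

**Definition 3** (Brier-coupled loss). With $b_y=\|p-e_y\|^2/16$ and $z_j=s_j-Z-\log\kappa$, let
$$L_{\rm B}(u,y,t)=-\log p_y+\frac1{2J}\sum_{j=1}^J\Big[\Phi(z_j)-t_j(1+z_j)+b_y\,T(z_j)\Big].\tag{3}$$

The loss and its gradient can be computed in $O(K+J)$ operations.

**Theorem 2** (Convexity and consistency of $L_{\rm B}$ with an exact estimator). For all $K\ge2$ and $J\ge1$:

1. $L_{\rm B}$ is nonnegative, convex, $5$-smooth, and $4$-Lipschitz with respect to $\|\cdot\|_\infty$.
2. $L_{\rm B}$ is faithful, with exact estimator $\psi^{\rm B}$.

In particular, every risk minimizer is Bayes optimal under the largest-score rule and recovers all class probabilities and expert accuracies almost surely. The bounded map $\psi^{\rm B}$ is the only probability estimator for $L_{\rm B}$.

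The proof is in Appendix C. Without the term $b_yT(z_j)$, the expert estimate would be the clipped value $\min(e^{z_j},1)$. With it, the estimate is strictly increasing in $s_j$ and stays below one. Any negative curvature of the expert terms is absorbed by the curvature of the cross-entropy.

### 4.2 Regret Transfer Bounds

The next theorem applies to approximate minimizers and to all distributions.

**Theorem 3** (Regret bounds for probabilities and decisions). For every scorer $g$, with $(\hat\eta,\hat\alpha)=\psi^{\rm B}(g(x))$,
$$\mathbb E_x\Big[\mathrm{KL}(\eta\,\|\,\hat\eta)+\frac2{9J}\|\hat\alpha-\alpha\|^2\Big]\le\mathcal E_{L_{\rm B}}(g).\tag{4}$$
Consequently,
$$R_{01}(g)-R_{01}^*\le\sqrt{2\,\mathcal E_{L_{\rm B}}(g)},\qquad R^\perp_{01}(g)-R^{\perp*}_{01}\le3\sqrt{J\,\mathcal E_{L_{\rm B}}(g)}.$$

No constant depends on $K$. The classifier bound matches that of [1]. The deferral bound has the same order as that of the decoupled surrogate [7], whose constant is $2\sqrt J$ at total expert weight $1/2$.

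Since (3) averages over experts, $L_{\rm B}(0,y,t)$ is bounded in terms of $K$ alone. At this scale, the order $1/J$ in (4) cannot be improved for fixed $K$.

**Proposition 2** (Optimal order in $J$). Suppose that a surrogate $L$ and a map $\hat\alpha$ satisfy $\mathrm{Reg}_L(u,P)\ge c\|\hat\alpha(u)-\alpha\|^2$ for all $u$ and $P$, where $c>0$. Then $\max_{y,t}L(0,y,t)\ge cJ/4$.

Both proofs are in Appendix D.

### 4.3 Linear Regret Transfer with a Single Expert

The regret of (2) is a sum of KL divergences. It is quadratic near an interior tie between two best actions, so (2) has no linear regret bound. We now show that a convex, smooth, faithful loss can have one.

Let $J=1$, so $n=K+1$. The set of correct actions is $S=\{y\}$ if $t=0$, and $S=\{y,n\}$ if $t=1$. Put
$$F_0(u)=\log\sum_{i=1}^ne^{u_i},\qquad F_1(u)=\log\sum_{1\le i<k\le n}e^{u_i+u_k}.$$
Let $\pi=\pi(u)$ be the sparsemax of $u$ [16]. That is, $\pi_i=(u_i-\tau)_+$, where $\tau$ is chosen so that $\sum_i\pi_i=1$. Write $\bar u=u-\pi$.

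**Definition 4** (Set loss and its convolution).
$$L_{\rm set}(u,y,t)=F_t(u)-\sum_{i\in S}u_i,\qquad L_{\rm lin}(u,y,t)=L_{\rm set}(\bar u,y,t)+1-\sum_{i\in S}\pi_i.$$

The first loss is the negative log-likelihood of $S$ given its size, under the classical conditional Bernoulli model [15]. Using different cross-entropies according to whether the expert is right also appears in [9]. The passage to $L_{\rm lin}$ is the infimal convolution of [8], and we adapt the regret decomposition of that paper. The new point is that separate normalizers $F_0$ and $F_1$ give a faithful loss, which by Theorem 1 a single normalizer cannot do when $K\ge3$.

**Theorem 4** (Faithfulness with linear regret). Let $J=1$ and $K\ge2$. Both $L_{\rm set}$ and $L_{\rm lin}$ are nonnegative, convex, $4$-smooth and faithful. For either loss $L$ and every scorer $g$,
$$\max\big\{R_{01}(g)-R_{01}^*,\;R^\perp_{01}(g)-R^{\perp*}_{01}\big\}\le\sqrt{2\,\mathcal E_L(g)}.\tag{5}$$
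In addition,
$$R^\perp_{01}(g)-R^{\perp*}_{01}\le(K+1)\,\mathcal E_{L_{\rm lin}}(g).\tag{6}$$

The proof and the explicit estimators are in Appendix E. Inequality (5) is the bound of [1, Theorem 3] with the same constant. Inequality (6) matches the general bound of [8], whose constant is the number of actions. The losses of [8] are canonical, so they cannot be faithful for $K\ge3$.

## 5 Conclusion

Consistency under the largest-score rule and exact probability estimation are compatible with convexity and smoothness, for any number of classes and experts. With at least three classes, this requires a loss that is neither separable nor canonical. Coupling the expert terms to the Brier score provides one. For a single expert, the same properties are also compatible with linear regret transfer. Appendix F states the limitations of these results.

## A Proof of Theorem 1

We use three standard facts about a convex function $f:\mathbb R^n\to\mathbb R$.

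- If $f$ is bounded above on one ray with direction $v$, then it is nonincreasing along every line with direction $v$ [17, Theorem 8.6]. Such *recession directions* form a convex cone.
- If $f$ is constant along every recession direction, then it attains its infimum [17, Theorem 27.1(b)].
- The function $f$ is differentiable almost everywhere [17, Theorem 25.5].

For $\theta\in\Theta$, let $P_\theta$ be the distribution with parameter $\theta$ under which $y,t_1,\dots,t_J$ are independent. Put $M=\max_{y,t}L(0,y,t)$. Each $u$ minimizes $C_L(\cdot,P_{\psi(u)})$. Comparing with the score $0$ and using $L\ge0$ gives
$$P_{\psi(u)}(y,t)\,L(u,y,t)\le M\qquad\text{for all }u,y,t.\tag{7}$$

**Recession directions.** Let $u=\rho v$, where $\rho\ge0$ and $v\in\{\pm\mathbf 1,-e_1,\dots,-e_n\}$. All coordinates of $u$, with at most one exception, are maximal. By faithfulness, the corresponding coordinates of $\psi(u)$ equal its maximum $\mu$.

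The class coordinates sum to one, and at least $K-1\ge2$ of them equal $\mu$. Hence $1/K\le\mu\le1/2$. It follows that $P_{\psi(u)}(y,t)\ge K^{-(J+1)}$ in each of these cases:

- (a) $v=\pm\mathbf 1$, with any $(y,t)$;
- (b) $v=-e_k$ for a class $k\ne y$, with any $t$;
- (c) $v=-e_{K+j}$, with any $y$ and $t=\mathbf 0$.

By (7), $v$ is a recession direction of $L(\cdot,y,t)$ in each case.

**Part 1.** If $u_y$ is maximal, then
$$u=u_y\mathbf 1+\sum_{i\ne y}(u_y-u_i)(-e_i)$$
lies in the recession cone of $L(\cdot,y,\mathbf 0)$. Therefore $L(u,y,\mathbf 0)\le L(0,y,\mathbf 0)$.

**Part 2.** Suppose that $L$ is separable. Given $\alpha\in(0,1)^J$, choose $\theta=(\eta,\alpha)\in\Theta^\circ$ whose unique largest coordinate is $\eta_1$. Any $u$ with $\psi(u)=\theta$ has $u_1$ maximal. Part 1 and $A\ge0$ give
$$B(\alpha,\mathbf 0)\le M\qquad\text{for all }\alpha\in(0,1)^J.\tag{8}$$

Let $f(u)=K^{-1}\sum_yL(u,y,\mathbf 1)$. This is the conditional risk of a distribution whose parameter is outside $\Theta^\circ$. By exactness, $f$ has no minimizer.

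Let $v$ be any recession direction of $f$. By nonnegativity, $B(\hat\alpha(\rho v),\mathbf 1)$ and all the $A(\hat\eta(\rho v),y)$ are bounded for $\rho\ge0$. Together with (8), this shows that $v$ is a recession direction of $L(\cdot,y,\mathbf 0)$ and $L(\cdot,y,\mathbf 1)$ for every $y$.

Let $Q$ be uniform on $[K]\times\{\mathbf 0,\mathbf 1\}$. Since $\theta(Q)\in\Theta^\circ$, its conditional risk has a minimizer $u^0$. Every point $u^0+\rho v$ with $\rho\ge0$ is then a minimizer, so $\psi$ is constant on this ray. By separability, every $L(\cdot,y,t)$ is constant on the ray. Thus $v$ is a recession direction of all these losses.

Now take any $u$ and $\rho\ge0$. Since $u$ minimizes $C_L(\cdot,P_{\psi(u)})$, so does $u+\rho v$. Hence $\psi(u+\rho v)=\psi(u)$, and separability gives $f(u+\rho v)=f(u)$. So $f$ is constant along every recession direction and has a minimizer, a contradiction.

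**Part 3.** Suppose that $L$ is canonical. Then $F$ is convex, and we fix a point $u$ at which it is differentiable. This point minimizes $C_L(\cdot,P)$ exactly when $\mathbb E_Pc=\nabla F(u)$.

The distribution $P_{\psi(u)}$ has full support. We may therefore perturb it by a small multiple of any signed measure $\nu$ of total mass zero. Exactness gives
$$\sum_{y,t}\nu(y,t)\,c(y,t)=0\iff\sum_{y,t}\nu(y,t)\,(e_y,t)=0.\tag{9}$$

Let $t^j$ be the $j$-th unit vector of $\mathbb R^J$, and put $D_j=c(y,t^j)-c(y,\mathbf 0)$. The reverse implication in (9) shows that $D_j$ does not depend on $y$. The forward implication shows that $D_1,\dots,D_J$ are linearly independent.

For every score $v$,
$$L(v,y,\mathbf 0)-L(v,y,t^j)=\langle D_j,v\rangle+\text{const}.$$
By (a) and (b), both losses are bounded along the ray $\mathbf 1$, and along the ray $-e_k$ if we choose $y\ne k$. So each $D_j$ is orthogonal to $\mathbf 1,e_1,\dots,e_K$. The orthogonal complement of these vectors has dimension $J-1$, a contradiction. ∎

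## B Proof of Proposition 1

Since $p$ is interior to the simplex, $\kappa<1$. For every class $k$,
$$\delta(p)\le\frac{1-p_k^2}{16}\le\frac{1-p_k}{8},$$
so $p_k<\kappa$. This proves part 1.

The map $h_\kappa$ is a continuous, strictly increasing bijection from $(0,\infty)$ to $(0,1)$, and the same map is applied to every coordinate. This proves part 2.

Given $(\eta,\alpha)\in\Theta^\circ$, the equation $p=\eta$ determines $w$ up to a shift and determines $\kappa$. The remaining equations have the unique solution $s_j=Z+\log h_\kappa^{-1}(\alpha_j)$. This proves part 3. ∎

## C Proof of Theorem 2

For $0\le d\le1/2$, let $G_d=\Phi+dT$. Then
$$G_d'(z)=\begin{cases}(1-d)e^z,&z\le0,\\1-de^{-z},&z\ge0.\end{cases}$$
The following facts are immediate, with the bound on $G_d''$ holding for $z\ne0$:
$$0\le G_d'\le1,\qquad de^{-|z|}\le G_d''\le1,\qquad T'=-e^{-|z|},\qquad e^{-|z|}\le T\le2.\tag{10}$$
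Since $e^{s_j-Z}=\kappa e^{z_j}$, we also have
$$\psi^{\rm B}_{K+j}(u)=G'_{\delta(p)}(z_j).\tag{11}$$
The loss is nonnegative because $\Phi(z)\ge\max(0,1+z)$.

**Step 1: derivatives along a line.** Restrict the loss to a line with direction $(v,v^{\rm e})\in\mathbb R^K\times\mathbb R^J$, and use dots for derivatives along the line. Put
$$a_k=v_k-\langle p,v\rangle,\qquad V=\sum_kp_ka_k^2.$$
Then $\ddot Z=V$, $\dot p_k=p_ka_k$ and $\ddot p_k=p_k(a_k^2-V)$. Since $\max_kp_k\le\|p\|\le1$,
$$\|\dot p\|^2\le\|p\|V\le V,\qquad \|\ddot p\|_1\le2V.$$

Write $b=b_y\in(0,1/8]$. We have
$$\dot b=\tfrac18\langle p-e_y,\dot p\rangle,\qquad \ddot b=\tfrac18\big(\|\dot p\|^2+\langle p-e_y,\ddot p\rangle\big).$$
Cauchy–Schwarz and $\|p-e_y\|_\infty\le1$ give
$$\dot b^2\le\frac{bV}4,\qquad -\frac V4\le\ddot b\le\frac{3V}8.\tag{12}$$

Next, $\kappa=(15+\|p\|^2)/16$, so
$$\dot\kappa=\tfrac18\langle p,\dot p\rangle,\qquad \ddot\kappa=\tfrac18\big(2\|\dot p\|^2-V\|p\|^2\big).$$
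Thus $\dot\kappa^2\le V/64$. Also $|\ddot\kappa|\le V/8$, because $2\|p\|-\|p\|^2\le1$. Using $\kappa\ge15/16$, we obtain
$$|\ddot z_j|\le V+\frac{|\ddot\kappa|}\kappa+\frac{\dot\kappa^2}{\kappa^2}\le\Big(1+\frac2{15}+\frac1{225}\Big)V\le\frac{5V}4.\tag{13}$$

**Step 2: convexity.** Let $\ell_j$ be the $j$-th bracket in (3). It is continuously differentiable. Wherever $z_j\ne0$,
$$\ddot\ell_j=G_b''(z_j)\dot z_j^2+2T'(z_j)\dot z_j\dot b+\big(G_b'(z_j)-t_j\big)\ddot z_j+T(z_j)\ddot b.\tag{14}$$
The function $z_j$ is real-analytic on the line, so either its zeros are isolated or it vanishes identically. In the second case, (14) holds with its first three terms equal to zero. It therefore suffices to bound (14) outside a locally finite set.

By (10) and (12), the first two terms sum to at least
$$e^{-|z_j|}\big(b\dot z_j^2-2\dot z_j\dot b\big)\ge-\dot b^2/b\ge-V/4.$$
The third term is at least $-5V/4$ by (13). The fourth is at least $-V/2$ by (12). Hence $\ddot\ell_j\ge-2V$.

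The second derivative of $-\log p_y=Z-w_y$ is $V$. Therefore
$$\ddot L_{\rm B}=V+\frac1{2J}\sum_j\ddot\ell_j\ge0.$$
Since $\dot L_{\rm B}$ is continuous, it is nondecreasing on every line. Thus $L_{\rm B}$ is convex.

**Step 3: Lipschitz and smoothness constants.** Suppose that the direction has sup-norm at most one. Then $V\le1$, $|\dot z_j|\le2+2/15<2.2$ and $|\dot b|\le32^{-1/2}<0.2$. By (10) and (12)–(14),
$$|\dot L_{\rm B}|\le2+\tfrac12(2.2+0.4)<4,$$
$$\ddot L_{\rm B}\le1+\tfrac12(4.84+0.88+1.25+0.75)<5.$$
Integrating along lines completes part 1.

**Step 4: the conditional regret.** Fix $P$ with $\theta(P)=(\eta,\alpha)\in\Theta$. Expanding the squares gives
$$\sum_y\eta_yb_y=\delta(\eta)+\tfrac1{16}\|p-\eta\|^2.$$
Define
$$f_j(z)=G_{\delta(\eta)}(z)-\alpha_j(1+z),\qquad r_j(z)=f_j(z)-\inf f_j.$$
Each $f_j$ is convex and nonnegative. Up to a constant independent of $u$, the conditional risk equals
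$$\mathrm{KL}(\eta\,\|\,p)+\frac1{2J}\sum_j\Big[r_j(z_j)+\tfrac1{16}\|p-\eta\|^2\,T(z_j)\Big].\tag{15}$$

All terms in (15) are nonnegative. As $u$ varies, $p$ ranges over the interior of the simplex, and $(z_j)_j$ ranges independently over $\mathbb R^J$. Since $T$ is bounded, letting $p\to\eta$ and $r_j(z_j)\to0$ shows that the infimum of (15) is zero. So (15) equals $\mathrm{Reg}_{L_{\rm B}}(u,P)$.

This regret vanishes exactly when $p=\eta$ and $G'_{\delta(\eta)}(z_j)=\alpha_j$ for every $j$. By (11), these conditions say that $\psi^{\rm B}(u)=\theta(P)$. Proposition 1 now gives faithfulness. ∎

## D Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** We keep the notation of (15). For a fixed expert $j$, put
$$a=\big|G'_{\delta(\eta)}(z_j)-\alpha_j\big|,\qquad c=\big|G'_{\delta(p)}(z_j)-G'_{\delta(\eta)}(z_j)\big|.$$
By (11), $|\hat\alpha_j-\alpha_j|\le a+c$.

The derivative $f_j'$ is $1$-Lipschitz, so a gradient step of size one shows that $r_j(z_j)\ge a^2/2$. Also,
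$$c=|\delta(p)-\delta(\eta)|\,e^{-|z_j|}\le\tfrac18\|p-\eta\|\,e^{-|z_j|}.$$
With (10), this gives $\|p-\eta\|^2T(z_j)/16\ge4c^2$. By Cauchy–Schwarz, the $j$-th bracket in (15) is at least
$$\frac{a^2}2+4c^2\ge\frac{(a+c)^2}{2+1/4}\ge\frac49(\hat\alpha_j-\alpha_j)^2.$$
Summing over $j$ proves the conditional version of (4), and (1) gives (4).

By Pinsker's inequality, the conditional regret of the classifier is at most $\|p-\eta\|_1\le\sqrt{2\,\mathrm{Reg}_{L_{\rm B}}}$. Pinsker's inequality also gives
$$\mathrm{Reg}_{L_{\rm B}}\ge\frac2{9J}\|\psi^{\rm B}(u)-\theta\|^2.$$

Suppose that action $i$ is chosen and that $k\ne i$ is optimal. Then $\psi_i^{\rm B}\ge\psi_k^{\rm B}$, so
$$\theta_k-\theta_i\le(\theta_k-\psi^{\rm B}_k)+(\psi^{\rm B}_i-\theta_i)\le\sqrt2\,\|\psi^{\rm B}(u)-\theta\|\le3\sqrt{J\,\mathrm{Reg}_{L_{\rm B}}}.$$
Taking expectations and applying Jensen's inequality proves both decision bounds. ∎

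**Proof of Proposition 2.** Let $H(P)=\inf_uC_L(u,P)\ge0$. Suppose that $P=(P^0+P^1)/2$, where $t_j=0$ under $P^0$ and $t_j=1$ under $P^1$. For every $u$,
$$C_L(u,P)\ge\frac{H(P^0)+H(P^1)}2+\frac c2\Big(\hat\alpha_j(u)^2+(1-\hat\alpha_j(u))^2\Big).$$
Hence $H(P)\ge\frac12\big(H(P^0)+H(P^1)\big)+c/4$.

Start from a fixed label and a uniformly distributed $t$, and split successively on $t_1,\dots,t_J$. This gives
$$cJ/4\le H(P)\le\max_{y,t}L(0,y,t).\qquad∎$$

## E Proof of Theorem 4

**Step 1: convexity and smoothness of $L_{\rm set}$.** Draw a subset $U\subseteq[n]$ of size $1+t$ with probability proportional to $\exp(\sum_{i\in U}u_i)$. Then $L_{\rm set}=-\log\Pr(U=S)\ge0$.

The second derivative of $F_t$ in direction $h$ is the variance of $\sum_{i\in U}h_i$, which lies in $[0,4\|h\|_\infty^2]$. So $L_{\rm set}$ is convex and $4$-smooth.

**Step 2: faithfulness of $L_{\rm set}$.** Let $\mu^t=\nabla F_t(u)$, so that $\mu_i^t=\Pr(i\in U)$. These coordinates sum to $1+t$, and they lie in $(0,1)$ because $n\ge3$. For $i\ne k$,
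$$\mu^0_i-\mu^0_k=e^{-F_0}(e^{u_i}-e^{u_k}),\qquad \mu^1_i-\mu^1_k=e^{-F_1}(e^{u_i}-e^{u_k})\sum_{l\ne i,k}e^{u_l}.$$
So both $\mu^0$ and $\mu^1$ are ordered as $u$ is. Define
$$\hat\alpha=\frac{\mu^0_n}{\mu^0_n+1-\mu^1_n}\in(0,1),\qquad \psi^{\rm set}(u)=(1-\hat\alpha)\mu^0+\hat\alpha\mu^1.$$
The last coordinate of $\psi^{\rm set}(u)$ is $\hat\alpha$, and all its coordinates sum to $1+\hat\alpha$. Thus $\psi^{\rm set}(u)\in\Theta^\circ$, and it is ordered as $u$ is.

The conditional risk is
$$C_{L_{\rm set}}(u,P)=(1-\alpha)F_0(u)+\alpha F_1(u)-\langle\theta,u\rangle.\tag{16}$$
It is minimized exactly when $\theta=(1-\alpha)\mu^0+\alpha\mu^1$. The last coordinate of this equation forces $\alpha=\hat\alpha$, so the equation is equivalent to $\theta=\psi^{\rm set}(u)$.

It remains to prove surjectivity. For distinct classes $y$ and $k$,
$$L_{\rm set}(u,y,0)\ge\max_iu_i-u_y,\qquad L_{\rm set}(u,y,1)\ge u_k-u_n.$$
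If $\theta\in\Theta^\circ$, the product distribution $P_\theta$ has full support. All coordinate differences are therefore bounded on each sublevel set of its conditional risk. This risk is invariant under common shifts, so it has a minimizer. At that minimizer, $\psi^{\rm set}(u)=\theta$.

**Step 3: regret of $L_{\rm set}$.** Suppose that $u_i\ge u_k$ and $D=\theta_k-\theta_i>0$. The derivative of (16) at $u$ in direction $e_k-e_i$ is at most $-D$. The second derivative along this line is at most one, since it is a mixture of variances of $[-1,1]$-valued variables. Comparing $u$ with $u+D(e_k-e_i)$ gives
$$\mathrm{Reg}_{L_{\rm set}}(u,P)\ge D^2/2.\tag{17}$$
Apply this to the chosen and optimal actions, and then to the chosen and optimal classes. Equation (1) and Jensen's inequality give (5) for $L_{\rm set}$.

**Step 4: convexity and smoothness of $L_{\rm lin}$.** Nonnegativity follows from $\sum_{i\in S}\pi_i\le1$. Since $\bar u_i=\min(u_i,\tau)$,
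$$\operatorname{argmax}u\subseteq\operatorname{supp}\pi\subseteq\operatorname{argmax}\bar u.\tag{18}$$
By Step 2, $\pi$ is supported on the largest coordinates of $\nabla F_t(\bar u)$. For every $\pi'\in\Delta^n$, it follows that
$$F_t(u-\pi')\ge F_t(\bar u)+\langle\nabla F_t(\bar u),\pi-\pi'\rangle\ge F_t(\bar u).$$
Thus
$$\widetilde F_t(u):=F_t(\bar u)=\min_{\pi'\in\Delta^n}F_t(u-\pi')$$
is convex, being a partial minimum of a jointly convex function. Moreover,
$$\widetilde F_t(u+h)\le F_t(\bar u+h)\le\widetilde F_t(u)+\langle\nabla F_t(\bar u),h\rangle+2\|h\|_\infty^2.$$
This upper bound forces $\nabla F_t(\bar u)$ to be the only subgradient of $\widetilde F_t$ at $u$. So $\widetilde F_t$ is differentiable and $4$-smooth. The same conclusions hold for
$$L_{\rm lin}(u,y,t)=\widetilde F_t(u)-\sum_{i\in S}u_i+1.$$

**Step 5: faithfulness and regret of $L_{\rm lin}$.** We have
$$C_{L_{\rm lin}}(u,P)=C_{L_{\rm set}}(\bar u,P)+1-\langle\pi,\theta\rangle.$$

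If $v_k$ is a largest coordinate of $v$, then $u=v+e_k$ has $\pi=e_k$ and $\bar u=v$. In particular, $u\mapsto\bar u$ is onto.

Now let $k$ maximize $\theta_k$. Swapping a largest coordinate of any score into position $k$ does not increase (16), because $F_0$ and $F_1$ are symmetric. The infimum of (16) can therefore be approached by scores $\bar u$ for which $\pi=e_k$. Hence
$$\inf C_{L_{\rm lin}}=\inf C_{L_{\rm set}}+1-\max_k\theta_k,$$
and
$$\mathrm{Reg}_{L_{\rm lin}}(u,P)=\mathrm{Reg}_{L_{\rm set}}(\bar u,P)+\sum_i\pi_i\Big(\max_k\theta_k-\theta_i\Big).\tag{19}$$

The first term vanishes exactly when $\psi^{\rm set}(\bar u)=\theta$. In that case the second term also vanishes, by (18). So $u\mapsto\psi^{\rm set}(\bar u)$ is an exact estimator, and (18) shows that $L_{\rm lin}$ is faithful.

Since $u_i\ge u_k$ implies $\bar u_i\ge\bar u_k$, equations (17) and (19) give (5) for $L_{\rm lin}$. Finally, the chosen action $i$ maximizes $\pi_i$, so $\pi_i\ge1/(K+1)$. Keeping only its term in (19) and applying (1) gives (6). ∎

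## F Limitations

**Expert probabilities.** The regret of (2) controls the KL divergence of the expert estimate, while (4) controls its squared error. For $K\ge3$, no convex faithful loss can control the former. Indeed, at the point mass on $(y,\mathbf 0)$, Theorem 1(1) keeps the regret bounded along scores with $u_y$ maximal and $\hat\alpha_j\to1$.

**Differences between the constructions.** The losses of Section 4.3 have no analogue of (4). If the label is always $1$, their regret tends to zero along $u=(2\rho,0,\dots,0,\rho)$ as $\rho\to\infty$, whatever the expert's accuracy. Thus $L_{\rm B}$ is the appropriate choice when uniform probability guarantees are needed. We do not know whether a convex, smooth, faithful loss can have linear regret for every $K$ and $J$.

**Scope.** The regret bounds compare with all measurable scorers, as in [1]. The results are theoretical, and we make no claim about empirical performance.
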